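# SELF-SCALING CAN SPEED UP THE BFGS METHOD BY A FACTOR PROPORTIONAL TO THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-scaling quasi-Newton methods have been observed since the 1970s to outperform the BFGS method on homogeneous functions. We prove a worst-case separation of this kind. Let $f=\Phi(F)$, where $F$ is uniformly convex with a Lipschitz Hessian and $\Phi$ is convex, differentiable and strictly increasing. With strong Wolfe steps, the Oren–Luenberger self-scaling BFGS method reduces the gradient by an asymptotic factor that is at most the curvature constant of the line search, in every dimension. With exact line searches the gradients converge q-superlinearly. In contrast, for every $n\ge2$ there are a quartic $\frac14(x^TAx)^2$ in $n$ variables and a starting point for which the BFGS method always accepts the unit step, under the usual Wolfe constants, and needs at least $0.96(n-1)\ln(1/\epsilon)$ iterations to reduce the gradient by a factor $\epsilon$. For $n\ge3$ there are such problems on which the unscaled positive definite Broyden methods with exact line searches converge only linearly, with ratio $1-O(n^{-1}\ln n)$.

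**Key words.** Unconstrained optimization, self-scaling technique, BFGS method, singular minimizer, rate of convergence, moment problem.

**AMS subject classifications.** 90C53, 90C30, 65K05

## 1. Introduction.

We study the effect of scaling on quasi-Newton methods for the problem

$$\min_{x\in R^n} f(x),\tag{1.1}$$

where $f$ is convex and $n\ge2$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The methods take the step

$$x_{k+1}=x_k-\alpha_kB_k^{-1}g_k\tag{1.2}$$

and update the positive definite matrix $B_k$ by

$$B_{k+1}=\tau_k\left(B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right)+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{1.3}$$

The steplength either is exact or satisfies the strong Wolfe conditions

$$f_{k+1}\le f_k+\sigma_0g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le\sigma_1|g_k^Ts_k|,\tag{1.4}$$

where $0<\sigma_0<\sigma_1<1$. For exact line searches, $\sigma_1$ is to be read as zero in our bounds. The value $\tau_k=1$ gives the BFGS method. Oren and Luenberger (1974) proposed, among other values, $\tau_k=\rho_k$, where

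$$\rho_k=\frac{y_k^Ts_k}{s_k^TB_ks_k}.\tag{1.5}$$

The evidence in favour of scaling has been largely experimental. Oren (1974) reported large gains on power functions of the form

$$f_A(x)=\tfrac14(x^TAx)^2,\qquad A\succ0.\tag{1.6}$$

Shanno and Phua (1978) found it preferable to scale only the first matrix, except on homogeneous functions. Al-Baali and Khalfan (2012) combined rules based on $\min(1,\rho_k)$ with modifications of $y_k$, and gained about 30% on average over BFGS. Related rules are now used to train physics-informed neural networks (Urbán, Stefanou and Pons, 2025).

The classical theory does not account for these gains. Nocedal and Yuan (1993) proved that the choice $\tau_k=\rho_k$ converges globally for convex functions, and that its directions approach Newton's direction at a nonsingular minimizer. They also showed that it may need steplengths different from one in order to converge superlinearly. Al-Baali (1998) and Al-Baali and Khalfan (2012) gave conditions under which scaling preserves the properties of BFGS. Their results, like the explicit BFGS rates of Rodomanov (2024) and Jin, Jiang and Mokhtari (2024), assume uniform convexity. Under that assumption BFGS is already superlinearly convergent.

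For powers of a quadratic, Jin, Ren, Ho and Mokhtari (2024) obtained a linear rate for BFGS that does not depend on $n$. They start from the exact Hessian, which keeps the iterates on a line. For nonsmooth norms, Lewis and Overton (2013) observed numerically that the rate deteriorates with $n$.

In this paper we compare the scaled and unscaled methods on functions $\Phi(F(x))$, whose Hessian may vanish at the solution. Such functions were used by Spedicato (1976) to derive updates that are invariant to $\Phi$, whereas we leave formula (1.3) unchanged. For self-scaling we prove an asymptotic rate that is independent of $n$ and $\Phi$, from every starting point. For BFGS we construct runs on (1.6) whose rate is $1-O(1/n)$. These runs repeat themselves up to a rotation and a change of scale, a device that is familiar from the counterexamples of Mascarenhas (2004) and Dai (2013). Here, however, the objective is prescribed and every dimension must be treated, so we obtain the runs from a moment problem.

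Section 2 shows that the gradient differences of $\Phi(F)$ are damped in the sense of Powell (1978). Section 3 proves the bounds for self-scaling methods, and Section 4 constructs the slow unscaled runs. Section 5 compares the two and shows that damping, a function-value modification and initial scaling each leave the gap open. Section 6 concludes.

## 2. Gradient Differences of Composite Functions.

We use the following class of objectives.

**Assumption 2.1.** *The objective is $f(x)=\Phi(F(x))$, where:*

1. *$F$ is convex and twice continuously differentiable, with minimizer $x_*$ and minimum value $F_*$. There are positive constants $m$, $M$ and $L$ such that, whenever $F(x)\le F(x_1)$,*
$$mI\preceq\nabla^2F(x)\preceq MI,\qquad\|\nabla^2F(x)-\nabla^2F(x_*)\|\le L\|x-x_*\|.$$
2. *$\Phi$ is convex and continuously differentiable on $[F_*,\infty)$, and $\Phi'>0$ on $(F_*,\infty)$.*

The choice $\Phi(t)=t$ gives the usual uniformly convex class. The choice $F=\frac12x^TAx$, $\Phi(t)=t^2$ gives (1.6). We suppose throughout that $g_k\ne0$, since otherwise the solution has been found.

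Let $F_k=F(x_k)$, $\gamma_k=\Phi'(F_k)$ and $\bar y_k=\nabla F(x_{k+1})-\nabla F(x_k)$, and define

$$\omega_k=\frac{\gamma_{k+1}}{\gamma_k},\qquad\zeta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},\qquad\mu_k=\frac{\omega_k-\zeta_k}{1-\zeta_k}.\tag{2.1}$$

Since $F_k$ decreases and $\Phi$ is convex, $0<\omega_k\le1$. Also $|\zeta_k|\le\sigma_1$. We define two vectors $a_k$ and $e_k$, both orthogonal to $s_k$, by

$$\frac{\|s_k\|\,g_k}{g_k^Ts_k}=\frac{s_k}{\|s_k\|}+a_k,\qquad\frac{\|s_k\|\,\bar y_k}{\bar y_k^Ts_k}=\frac{s_k}{\|s_k\|}+e_k.\tag{2.2}$$

Thus $\|a_k\|$ is the tangent of the angle between $s_k$ and $-g_k$.

**LEMMA 2.2.** *Under Assumption 2.1, we have $0<\mu_k\le1$ and*

$$y_k=\gamma_{k+1}\bar y_k+\frac{1-\omega_k}{\alpha_k}B_ks_k,\tag{2.3}$$

$$\frac{\|s_k\|\,y_k}{y_k^Ts_k}=\frac{s_k}{\|s_k\|}+(1-\mu_k)a_k+\mu_ke_k,\tag{2.4}$$

$$\frac{\|g_{k+1}-\zeta_kg_k\|^2}{\|g_k\|^2}\le\frac{4\mu_k\|a_k-e_k\|^2}{1+\|a_k\|^2}.\tag{2.5}$$

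*Proof.* Equation (2.3) follows from $g_{k+1}=\omega_kg_k+\gamma_{k+1}\bar y_k$ and $B_ks_k=-\alpha_kg_k$. Taking inner products with $s_k$ gives

$$y_k^Ts_k=(1-\zeta_k)|g_k^Ts_k|,\qquad\gamma_{k+1}\bar y_k^Ts_k=(\omega_k-\zeta_k)|g_k^Ts_k|.\tag{2.6}$$

Both quantities are positive, so $0<\mu_k\le1$. Dividing (2.3) by $y_k^Ts_k$ gives (2.4). Finally,

$$g_{k+1}-\zeta_kg_k=y_k^Ts_k\left(\frac{y_k}{y_k^Ts_k}-\frac{g_k}{g_k^Ts_k}\right)=\frac{(1-\zeta_k)\|g_k\|}{(1+\|a_k\|^2)^{1/2}}\,\mu_k(e_k-a_k),$$

which implies (2.5). □

Equation (2.3) says that, up to a positive factor, $y_k$ is Powell's damped modification of $\bar y_k$. Hence a method that adjusts its own scale should behave on $f$ as a damped method behaves on $F$.

## 3. Self-Scaling Methods.

We analyse the following algorithm, which is invariant under affine changes of the variables.

**Algorithm 3.1**

*Step 0.* Choose $x_1$ and a symmetric positive definite $B_1$, and set $k:=1$.

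*Step 1.* Stop if $g_k=0$.

*Step 2.* Compute (1.2), using either exact line searches throughout or steps that satisfy (1.4) throughout.

*Step 3.* If $k=1$, set $\tau_1=\rho_1$. Otherwise choose $\tau_k$ such that

$$\min\{\rho_k,\ \max(1,1/\alpha_k)\}\le\tau_k\le\rho_k.\tag{3.1}$$

*Step 4.* Compute (1.3), set $k:=k+1$ and return to Step 1.

The upper end of (3.1) is the Oren–Luenberger rule. The lower end equals Al-Baali's value $\min(1,\rho_k)$, except when both $\alpha_k<1$ and $\rho_k>1$.

We first treat the upper end. As in the analysis of Nocedal and Yuan (1993), we work with the trace and determinant of the scaled update.

**THEOREM 3.2.** *Let Assumption 2.1 hold and let $\tau_k=\rho_k$ for all $k$. There is a constant $C$, depending on $F$, $x_1$, $B_1$ and the line search constants but not on $\Phi$, such that Algorithm 3.1 satisfies*

$$\sum_{k\ge1}\frac{\|g_{k+1}-\zeta_kg_k\|^2}{\|g_k\|^2}\le C.\tag{3.2}$$

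*Consequently $x_k\to x_*$,*

$$\limsup_{k\to\infty}\frac{\|g_{k+1}\|}{\|g_k\|}\le\sigma_1,\qquad\|g_{K+1}\|\le\left(\sigma_1+\sqrt{C/K}\right)^K\|g_1\|\quad(K\ge1).\tag{3.3}$$

*In particular, with exact line searches $g_k\to0$ q-superlinearly.*

*Proof.* A change of norm alters only the constant in (3.2), so we may assume that $\nabla^2F(x_*)=I$. Put $D_k=-\nabla F(x_k)^Ts_k$. By convexity of $\Phi$, $f_k-f_{k+1}\le\gamma_k(F_k-F_{k+1})$. Hence (1.4) gives

$$F_k-F_{k+1}\ge\sigma_0D_k.\tag{3.4}$$

For an exact step, $F_k-F_{k+1}\ge\frac m2\|s_k\|^2$ and $D_k=\bar y_k^Ts_k\le M\|s_k\|^2$. Thus (3.4) then holds with $\sigma_0=m/(2M)$.

Every point $x$ on the segment from $x_k$ to $x_{k+1}$ satisfies

$$\|x-x_*\|^2\le2(F_k-F_*)/m\le\|\nabla F(x_k)\|^2/m^2.$$

Since $\bar y_k$ is the average Hessian on this segment times $s_k$, it follows that $\|e_k\|\le L\|\nabla F(x_k)\|/m^2$. By (2.6) and (2.2),

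$$\mu_k\le\frac{M\|s_k\|^2}{(1-\sigma_1)D_k},\qquad\|s_k\|^2\|\nabla F(x_k)\|^2=(1+\|a_k\|^2)D_k^2.$$

Combining these relations with (3.4), we obtain

$$\mu_k\|e_k\|^2\le C_1(1+\|a_k\|^2)(F_k-F_{k+1}),\qquad C_1=\frac{ML^2}{m^4\sigma_0(1-\sigma_1)}.\tag{3.5}$$

Let $\widehat B_k=B_k/(\tau_1\cdots\tau_{k-1})$ and $q_k=s_k^T\widehat B_ks_k/\|s_k\|^2$. Then $\widehat B_{k+1}$ is the BFGS update of $\widehat B_k$ with the pair consisting of $s_k$ and $(s_k^T\widehat B_ks_k/y_k^Ts_k)y_k$. This update preserves the determinant. By (2.4) and convexity of the squared norm,

$$\begin{aligned}\operatorname{tr}\widehat B_{k+1}-\operatorname{tr}\widehat B_k&=q_k\left(\|(1-\mu_k)a_k+\mu_ke_k\|^2-\|a_k\|^2\right)\\&\le q_k\mu_k\left(\|e_k\|^2-\|a_k\|^2\right).\end{aligned}\tag{3.6}$$

Now $q_k(1+\|a_k\|^2)=\|\widehat B_ks_k\|^2/s_k^T\widehat B_ks_k\le\operatorname{tr}\widehat B_k$. Therefore (3.5) gives

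$$q_k\mu_k\|e_k\|^2\le C_1(F_k-F_{k+1})\operatorname{tr}\widehat B_k.$$

With $E=C_1(F_1-F_*)$, it follows that $\operatorname{tr}\widehat B_k\le C_2:=\exp(E)\operatorname{tr}B_1$ for all $k$, and then that

$$\sum q_k\mu_k\|e_k\|^2\le EC_2,\qquad\sum q_k\mu_k\|a_k\|^2\le(1+E)C_2.$$

Since $\det\widehat B_k=\det B_1$, we have $q_k\ge\det B_1/C_2^{n-1}$. Thus (3.2) follows from (2.5).

Let $\delta_k^2$ be the $k$th term of (3.2), with $\delta_k\ge0$. Then $\|g_{k+1}\|\le(\sigma_1+\delta_k)\|g_k\|$, $\delta_k\to0$ and $\sum_{k\le K}\delta_k\le\sqrt{CK}$. The arithmetic–geometric mean inequality gives (3.3). The level set is compact and $x_*$ is its only stationary point, so $x_k\to x_*$. □

The constant $C$ may grow with $n$, but the asymptotic ratio does not. When $F$ is quadratic we can make $C$ explicit and allow the whole interval (3.1). We need the following extension of the Oren–Luenberger eigenvalue property to damped pairs.

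**LEMMA 3.3.** *Let $0\prec lI\preceq B\preceq uI$, $s\ne0$ and $y=(1-c)\lambda s+cBs$, where $0\le c<1$ and $l\le\lambda\le u$. Then the BFGS update $B_+$ of $B$ with the pair $(s,y)$ satisfies $lI\preceq B_+\preceq uI$.*

*Proof.* Let $P=I-ss^T/s^Ts$ and fix a vector $v$. If $y$ is replaced by $Bs$, then $B_+=B$. If $y$ is replaced by $\lambda s$, then

$$B_+\preceq uP+\lambda(I-P),\qquad B_+^{-1}=PB^{-1}P+\lambda^{-1}(I-P).$$

Hence both bounds hold for these two vectors. The function $v^TB_+v$ is convex in $y$ on the half-space $y^Ts>0$, which proves the upper bound. Next,

$$v^TB_+^{-1}v=\left\|B^{-1/2}\Big(v-\frac{v^Ts}{y^Ts}\,y\Big)\right\|^2+\frac{(v^Ts)^2}{y^Ts}$$

is a convex function of the pair $(y/y^Ts,\ 1/y^Ts)$. This pair is a convex combination of the corresponding pairs for $Bs$ and $\lambda s$, with weight $c\,s^TBs/y^Ts$ on the first. The lower bound follows. □

**THEOREM 3.4.** *Let Assumption 2.1 hold with $F$ quadratic and $\nabla^2F=A$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A^{-1}B_1$, and put*

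$$\kappa=\lambda_n/\lambda_1,\qquad C_0=\sum_i(\lambda_i/\lambda_1-1),\qquad\|g\|_*=(g^TA^{-1}g)^{1/2}.$$

*Then every run of Algorithm 3.1 satisfies (3.2) and (3.3) in the norm $\|\cdot\|_*$, with $C=4n\kappa\ln\kappa$. If $\tau_k=\rho_k$ for all $k$, one can take $C=4C_0$, and moreover*

$$\|g_{K+1}\|_*^2\le\exp\left(-\frac{(1-\sigma_1)K^2}{K+C_0}\right)\|g_1\|_*^2.\tag{3.7}$$

*Proof.* We may assume that $A=I$, so that $\bar y_k=s_k$ and $e_k=0$. Let $l_k=\lambda_1\tau_1\cdots\tau_{k-1}$ and $u_k=\kappa l_k$. We show by induction that

$$l_kI\preceq B_k\preceq u_kI.\tag{3.8}$$

The matrix $B_{k+1}$ is the BFGS update of $B=\tau_kB_k$, whose eigenvalues lie in $[l_{k+1},u_{k+1}]$. By (2.3), $y_k=\gamma_{k+1}s_k+cBs_k$ with $c=(1-\omega_k)/(\alpha_k\tau_k)\ge0$. By Lemma 3.3, it suffices to show that $c<1$ and that $\lambda=\gamma_{k+1}/(1-c)$ lies in the same interval.

If $\tau_k=\rho_k$, then $y_k^Ts_k=s_k^TBs_k$. Hence $c<1$ and $\lambda=s_k^TBs_k/\|s_k\|^2$, as required.

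If $\tau_k<\rho_k$, then $k\ge2$ and $\tau_k\ge\max(1,1/\alpha_k)$. Hence $c\le1-\omega_k<1$. Using (2.3) at the previous iteration and $B_ks_{k-1}=y_{k-1}$, we get

$$\lambda\le\gamma_k\le\frac{y_{k-1}^Ts_{k-1}}{\|s_{k-1}\|^2}\le u_k\le u_{k+1}.$$

Also $y_k^Ts_k>s_k^TBs_k$ gives $\lambda>s_k^TBs_k/\|s_k\|^2\ge l_{k+1}$. This proves (3.8).

We now apply the function of Byrd and Nocedal (1989) to $B_k/u_k$. Let

$$\Psi_k=\operatorname{tr}(B_k/u_k)-\ln\det(B_k/u_k)-n,$$

so that $\Psi_k\ge0$ and $\Psi_1\le n\ln\kappa$. For a fixed $k$ put

$$r=\frac{\rho_k}{\tau_k}\ge1,\qquad b=\frac{\|B_ks_k\|^2}{u_k\,s_k^TB_ks_k}\ge\frac1\kappa,\qquad d=\frac{1+(1-\mu_k)^2\|a_k\|^2}{1+\|a_k\|^2}.$$

By (2.4), $bdr=\|y_k\|^2/(u_{k+1}y_k^Ts_k)$, and this is at most 1 by (3.8) and $B_{k+1}s_k=y_k$. Hence $t\mapsto bdt-\ln t$ is nonincreasing on $[1,r]$, and

$$\Psi_{k+1}-\Psi_k=bdr-b-\ln r\le-b(1-d)\le-\frac{\mu_k\|a_k\|^2}{\kappa(1+\|a_k\|^2)}.$$

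Summing and using (2.5) gives (3.2) with $C=4n\kappa\ln\kappa$. Then (3.3) follows as before.

If $\tau_k=\rho_k$ for all $k$, then (3.8) gives $\widehat B_k\succeq\lambda_1I$. Hence (3.6) yields $\sum\mu_k\|a_k\|^2\le C_0$, and we can take $C=4C_0$. Furthermore, $g_{k+1}=\omega_kg_k+\gamma_{k+1}s_k$ implies

$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=\frac{\zeta_k^2+\omega_k^2\|a_k\|^2}{1+\|a_k\|^2}.$$

Since $1-\omega_k^2\ge1-\omega_k=(1-\mu_k)(1-\zeta_k)$, we obtain

$$1-\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\ge(1-\sigma_1)\frac{1+(1-\mu_k)\|a_k\|^2}{1+\|a_k\|^2}\ge\frac{1-\sigma_1}{1+\mu_k\|a_k\|^2}.$$

By Cauchy's inequality, the sum of the right-hand sides over $k\le K$ is at least $(1-\sigma_1)K^2/(K+C_0)$. This proves (3.7). □

## 4. Unscaled Methods.

In this section $\tau_k=1$. We work with $f(x)=\frac14\|x\|^4$ and a general initial matrix $B_1=H^{-1}$. The substitution $x=H^{1/2}\tilde x$ turns this into problem (1.6) with $A=H$ and initial matrix $I$, and it turns $\|g\|$ into $\|g\|_*$.

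We call a run *self-similar*, with ratio $\omega\in(0,1)$ and constant steplength $\alpha$, if its first iteration acts on the point and the inverse matrix as

$$(x,H)\mapsto(\omega^{1/2}U^Tx,\ \omega^{-1}U^THU)\tag{4.1}$$

for some orthogonal $U$. Since $\nabla f(x)=\|x\|^2x$, the map (4.1) commutes with the BFGS iteration. Hence every iteration acts as (4.1), and

$$f_{k+1}=\omega^2f_k,\qquad\|g_{k+1}\|=\omega^{3/2}\|g_k\|.\tag{4.2}$$

We construct such runs in a space of polynomials. For $\omega\in(0,1)$ and $\nu\in R$, define

$$c_0=1,\qquad c_1=\nu,\qquad c_{j+2}=2c_{j+1}-(1-\omega^{j+1})c_j.$$

The linear functional $\mathcal L$ with $\mathcal L(t^j)=c_j$ then satisfies

$$\mathcal L\big((1-t)^2P(t)\big)=\omega\,\mathcal L\big(P(\omega t)\big)\quad\text{for every polynomial }P.\tag{4.3}$$

Let $\mathcal M_N$ be the convex body formed by the first $N$ moments of the probability measures on $[0,1]$. We use the following classical facts (Karlin and Studden, 1966, Chapter II; Dette and Studden, 1997, Chapter 1). Suppose that $(c_1,\dots,c_{N-1})$ is interior to $\mathcal M_{N-1}$, a condition that is void for $N=1$.

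- The values $c_N$ for which $(c_1,\dots,c_N)\in\mathcal M_N$ form an interval $[c_N^-,c_N^+]$. Its ends are distinct and depend continuously on the earlier moments. The interior values give the interior points of $\mathcal M_N$.
- For $c_N=c_N^\pm$ the representing measure is unique. It consists of $i$ atoms in $(0,1)$, $i_0\in\{0,1\}$ atoms at 0 and $i_1\in\{0,1\}$ atoms at 1, where $2i+i_0+i_1=N$. Here $i_1=0$ for $c_N^-$ and $i_1=1$ for $c_N^+$.

**LEMMA 4.1.** *For every $\omega\in(0,1)$ and $N\ge1$ the following statements hold.*

*(i) The values $\nu$ for which $(c_1,\dots,c_N)$ is interior to $\mathcal M_N$ form a nonempty interval $(\nu_N^-,\nu_N^+)$, whose ends are continuous in $\omega$.*

*(ii) At $\nu=\nu_N^\pm$, the vector $(c_1,\dots,c_{N-1})$ is interior and $c_N=c_N^\pm$.*

*(iii) Let $\pi$ be the representing measure at $\nu_N^\pm$, and define a signed measure $\eta$ by*

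$$\int P\,d\eta=\int\left[(1-t)^2P(t)-\omega P(\omega t)\right]d\pi.$$

*Then $\eta$ is $\beta$ times the divided difference on $N$ distinct points, where $\beta=\int t^{N+1}d\pi-c_{N+1}$. Moreover, $\beta>0$ at $\nu_N^-$ and $\beta<0$ at $\nu_N^+$.*

*Proof.* Each $c_j$ is affine in $\nu$ and $c_1=\nu$, so the set in (i) is a bounded open interval. If it is nonempty, convexity shows that values of $\nu$ outside its closure give points outside $\mathcal M_N$. Being interior and being outside are both open conditions on $(\omega,\nu)$. Hence the continuity of the ends follows from nonemptiness.

We next show that (ii) implies (iii). The measure $\eta$ has at most $2i+i_0+i_1=N$ atoms. Its leftmost atom has positive weight if $i_0=1$ and negative weight if $i_0=0$, so $\eta\neq0$. By (4.3), it annihilates the polynomials of degree at most $N-2$, and $\int t^{N-1}d\eta=\beta$. A Vandermonde argument shows that $\eta$ has exactly $N$ atoms and is $\beta$ times their divided difference. The leftmost weight therefore has the sign of $(-1)^{N-1}\beta$. Since $N\equiv i_0+i_1\pmod 2$, the sign of $\beta$ is $(-1)^{i_1}$.

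Finally we prove (i) and (ii) by induction. For $N=1$ the interval is $(0,1)$. Assume that they hold for $N$, and let $\nu$ tend to $\nu_N^\pm$ from inside. By compactness and uniqueness, all measures that represent $(c_1,\dots,c_N)$ converge weakly to $\pi$. Hence $c_{N+1}^-$ and $c_{N+1}^+$ both tend to $\int t^{N+1}d\pi$. By (iii), the continuous function

$$\frac{c_{N+1}-c_{N+1}^-}{c_{N+1}^+-c_{N+1}^-}$$

is negative near $\nu_N^-$ and greater than one near $\nu_N^+$. The set where it lies in $(0,1)$ is therefore nonempty. Since this set is an interval, the function equals 0 at its left end and 1 at its right end. □

We say that a pair $(\omega,\nu)$ is of *type I* if $\nu_{2n-1}^-<\nu<\nu_{2n-1}^+$, and of *type II* if $\nu=\nu_{2n-2}^+$. These types will give inexact and exact line searches, respectively.

Let $V$ and $W$ be the spaces of polynomials of degree at most $n-1$ and $n-2$. For both types, and also for $\nu=\nu_{2n-1}^\pm$, the form $\mathcal L(PQ)$ is an inner product on $V$. Indeed, either $(c_1,\dots,c_{2n-2})$ is interior, or it is represented by a measure with $n$ atoms. We identify $V$ with $R^n$ through the orthonormal polynomials $p_0,\dots,p_{n-1}$ with positive leading coefficients. Define a symmetric matrix $T$ and a vector $z$, both continuous in $(\omega,\nu)$, by

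$$P^TTQ=\mathcal L(tPQ),\qquad z^TP=P(0).$$

For $P\in W$ we have $TP=tP$. Hence $Tz$ is orthogonal to $W$, that is, it is a multiple of $p_{n-1}$. Define $U:W\to V$ by

$$(UP)(t)=\omega^{-1/2}(1-t)P(t/\omega).$$

Then $UW=(I-T)W$. By (4.3) and the definition of $z$, for $P,Q\in W$,

$$(UP)^TUQ=P^TQ,\qquad(UP)^TT\,UQ=\omega P^TTQ,\qquad z^TUP=\omega^{-1/2}z^TP.\tag{4.4}$$

**LEMMA 4.2.** *For pairs of either type, $T\succ0$ and $I-T$ is nonsingular. The vector*

$$s=-(1-\omega)(I-T)^{-1}Tz\tag{4.5}$$

*spans the orthogonal complement of $UW$. The acute angle $\psi$ between the lines spanned by $s$ and $p_{n-1}$ satisfies*

$$\sin\psi\le\frac1{2\omega^n}.\tag{4.6}$$

*For type I, $T\prec I$ and $z^Ts<0$. For type II, $z^Ts=0$.*

*Proof.* For type I, interiority gives $\mathcal L(tP^2)>0$ and $\mathcal L((1-t)P^2)>0$ for every nonzero $P\in V$. Thus $0\prec T\prec I$, and $z^Ts<0$.

For type II, the measure $\pi$ of Lemma 4.1 has atoms $0=t_1<\dots<t_n=1$, with weights $w_j$. The normalized Lagrange polynomials $v_1,\dots,v_n$ of these points form an orthonormal basis of $V$, and $z=\|z\|v_1$. Comparing leading coefficients shows that, up to a nonzero factor independent of $j$,

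$$r_j:=p_{n-1}^Tv_j\ \propto\ w_j^{-1/2}\prod_{i\ne j}(t_j-t_i)^{-1}.\tag{4.7}$$

In particular $r_j\ne0$. The functional $\mathcal L$ agrees with $\pi$ up to degree $2n-2$, and $c_{2n-1}>\int t^{2n-1}d\pi$ by Lemma 4.1(iii). Therefore

$$T=\sum_jt_jv_jv_j^T+\vartheta\,p_{n-1}p_{n-1}^T\quad\text{for some }\vartheta>0.$$

Since $r_1\ne0$, we have $T\succ0$. If $(I-T)v=0$, the inner product with $v_n$ gives $p_{n-1}^Tv=0$. Then $v$ is a multiple of $v_n$, and so $v=0$. Finally, $Tv_1=\vartheta r_1p_{n-1}$ and $(I-T)v_n=-\vartheta r_np_{n-1}$ give

$$s=(1-\omega)\|z\|\frac{r_1}{r_n}v_n,\tag{4.8}$$

so $z^Ts=0$.

For both types, $s\ne0$ and $s^T(I-T)P=-(1-\omega)z^TTP=0$ for $P\in W$. Hence $s^\perp=UW$, and $Up_0,\dots,Up_{n-2}$ is an orthonormal basis of this space. Only its last member has degree $n-1$. Therefore

$$\sin\psi=|p_{n-1}^TUp_{n-2}|=\omega^{3/2-n}\left|\mathcal L\big((t-\tfrac12)p_{n-2}p_{n-1}\big)\right|.$$

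Up to degree $2n-2$, $\mathcal L$ is given by a measure on $[0,1]$. Cauchy's inequality now proves (4.6). □

The next lemma shows that one further scalar equation turns these data into a BFGS run.

**LEMMA 4.3.** *Let $(\omega,\nu)$ be of either type, put $x=z-s$, and suppose that*

$$\|z\|^2=\omega\|x\|^2.\tag{4.9}$$

*Then there is a self-similar run with ratio $\omega$, for which*

$$\zeta_k=\zeta:=\omega\frac{z^Ts}{x^Ts}\in[0,\omega),\qquad\alpha=\frac{1-\zeta}{\omega^n}.\tag{4.10}$$

*It satisfies*

$$f_k-f_{k+1}>\tfrac14|g_k^Ts_k|,\qquad\zeta\le\frac1{1+\alpha\omega},\qquad\omega^{n-1}\ge\frac1{1+\alpha}.\tag{4.11}$$

*If the pair is of type I and $\alpha\ge1$, then also $\omega^n<3/4$, $B_1\succ I$ and $\operatorname{tr}B_1\le32\alpha n^2$.*

*Proof.* Multiply $x$, $z$ and $s$ by a common positive factor so that $\|x\|=1$. This preserves (4.4) and (4.5). The gradients of $f$ at $x$ and $z$ are then $x$ and $\omega z$.

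We have $z\notin W$, because $Tz\perp W$ and $z^TTz>0$. For $P\in W$, we have $\omega^{1/2}x^TUP=z^TP$ by (4.4) and $s\perp UW$. Together with (4.9), this shows that setting $Uz=\omega^{1/2}x$ extends $U$ to an orthogonal matrix. Put

$$H=\omega UTU^T\succ0.$$

The vector $Hx=\omega^{1/2}UTz$ is orthogonal to $UW$, so $s=-\alpha Hx$ for some $\alpha$. Since $x^Ts=z^Ts-\|s\|^2<0$, we have $\alpha>0$. Thus the step from $x$ with steplength $\alpha$ leads to $z$.

The gradient difference is $y=\omega z-x=s-(1-\omega)z$. By (4.5), $Ty=s$, and in particular $y^Ts>0$. By (4.4), $T$ and $H$ define the same bilinear form on $s^\perp$. The inverse BFGS update of $H$ also has these two properties. They determine a symmetric matrix, because $R^n$ is the direct sum of $s^\perp$ and the span of $y$. Hence the updated inverse is $T=\omega^{-1}U^THU$, which proves (4.1).

Let $D=-x^Ts$ and $\xi=z^Ts/x^Ts\in[0,1)$, so that $\zeta=\omega\xi$. Then

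$$\|s\|^2=(1-\xi)D,\qquad y^Ts=(1-\zeta)D,\qquad1-\omega=\|x\|^2-\|z\|^2=(1+\xi)D.\tag{4.12}$$

The BFGS determinant formula gives $\omega^n=\det B_2/\det B_1=\rho_1=(1-\zeta)/\alpha$, which is (4.10). Also $f_1-f_2=(1-\omega^2)/4>D/4$.

The second step is $s_2=\omega^{1/2}U^Ts=-\alpha\omega Tz$, a multiple of $p_{n-1}$. We compute $s_2^Ty$ in two ways. From $Ty=s$, it equals $\alpha\zeta D$. From $y=s-(1-\omega)z$ and $s_2^Tz=-\omega D$, it equals $s_2^Ts+\omega(1-\omega)D$. Hence

$$\alpha\zeta=\pm\,\omega^{1/2}(1-\xi)\cos\psi+\omega(1-\omega).\tag{4.13}$$

The right-hand side is at most $1-\xi+(1-\omega)/\omega=(1-\zeta)/\omega$. This gives $\zeta\le1/(1+\alpha\omega)$ and, by (4.10), $\zeta\le\omega^{n-1}$. Therefore $1=\zeta+\alpha\omega^n\le(1+\alpha)\omega^{n-1}$, and (4.11) is proved.

Now let the pair be of type I, with $\alpha\ge1$. The sign in (4.13) is positive, because $s_2$ is a positive multiple of $(I-T)s$. Suppose that $\omega^n\ge3/4$. Then (4.10) gives $\alpha\le4/3$ and $\zeta\le1/4$, so $\alpha\zeta\le1/3$. On the other hand $\omega>0.86$, $\xi<0.3$ and, by (4.6), $\cos\psi\ge\sqrt5/3$. The right-hand side of (4.13) then exceeds $0.47$, a contradiction. Thus $\omega^n<3/4$, and hence $1-\omega>1/(4n)$.

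Finally, $H\prec I$ gives $B_1\succ I$. The trace of the update gives

$$(1-\omega)\operatorname{tr}B_1=\operatorname{tr}B_1-\operatorname{tr}B_2\le\frac{\|B_1s\|^2}{s^TB_1s}=\frac\alpha D\le\frac{2\alpha}{1-\omega},$$

so $\operatorname{tr}B_1\le32\alpha n^2$. □

It remains to solve (4.9). Since $x=(I-T)^{-1}(I-\omega T)z$, the quantity $\omega\|x\|^2-\|z\|^2$ has the sign of

$$\Gamma(\omega,\nu)=\omega\|\operatorname{adj}(I-T)(I-\omega T)z\|^2-\det(I-T)^2\|z\|^2,\tag{4.14}$$

which remains continuous when $I-T$ becomes singular.

**THEOREM 4.4.** *For every $n\ge2$ and $\alpha\ge1$ there are a function (1.6) and a starting point for which the BFGS method, with $B_1=I$ and $\alpha_k=\alpha$, satisfies*

$$\|g_{k+1}\|_*=\omega^{3/2}\|g_k\|_*>0\quad\text{for all }k,\qquad(1+\alpha)^{-1/(n-1)}\le\omega<1.$$

*Every step satisfies (1.4) whenever $\sigma_0\le1/4$ and $\sigma_1\ge1/(1+\alpha\omega)$. The constants $\kappa$ and $C_0$ of Theorem 3.4 for this problem are at most $32\alpha n^2$.*

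*Proof.* At $\nu=\nu_{2n-1}^\pm$ the representing measure has $n$ atoms. They are the eigenvalues of $T$, and the eigenvectors are their Lagrange polynomials.

At $\nu_{2n-1}^-$, the point 0 is an atom and 1 is not. Thus $Tz=0$ and

$$\Gamma=(\omega-1)\det(I-T)^2\|z\|^2<0.$$

At $\nu_{2n-1}^+$, the point 1 is an atom and 0 is not. Thus $\det(I-T)=0$, and $\operatorname{adj}(I-T)$ is a nonzero multiple of the projection onto the Lagrange polynomial of the atom 1. This polynomial does not vanish at 0, so it is not orthogonal to $z$. Hence $\Gamma>0$.

Let $\omega''=(3/4)^{1/n}$, and choose $\omega'<\omega''$ so small that $(1-\omega')/(\omega')^n>\max(\alpha,2)$. By Lemma 4.1, the region

$$\omega'\le\omega\le\omega'',\qquad\nu_{2n-1}^-\le\nu\le\nu_{2n-1}^+$$

is homeomorphic to a rectangle. If a continuous function is negative on one side of a rectangle and positive on the opposite side, then its zero set has a connected subset that meets the other two sides (a special case of Browder, 1960). Let $Z$ be such a subset for $\Gamma$.

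All points of $Z$ are of type I and satisfy (4.9). The steplength (4.10) is continuous on $Z$. At $\omega=\omega'$ it exceeds $\max(\alpha,2)$, since $\zeta<\omega$. At $\omega=\omega''$ it is less than one, by the last part of Lemma 4.3. Hence it takes the prescribed value $\alpha$ somewhere on $Z$. The assertions follow from Lemma 4.3 and the change of variables described at the start of this section. □

For $\alpha\ge1$ we have $\alpha\omega\ge\alpha/(1+\alpha)\ge1/2$, so every $\sigma_1\ge2/3$ is allowed. This includes the usual constants $\sigma_0=10^{-4}$ and $\sigma_1=0.9$. For $n\ge3$ we have $\alpha\omega\ge\alpha/\sqrt{1+\alpha}$. Thus any fixed $\sigma_1>0$ is covered by a value of $\alpha$ that is independent of $n$, and the ratio is still $1-O(1/n)$.

For exact line searches we use pairs of type II.

**THEOREM 4.5.** *For every $n\ge3$ there are a function (1.6) and a starting point for which the BFGS method, with $B_1=I$ and exact line searches, satisfies*

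$$\|g_{k+1}\|_*=\omega^{3/2}\|g_k\|_*>0\quad\text{for all }k,\qquad0<1-\omega\le\frac{2\ln n}{n-2}.$$

*The same holds for every unscaled method of the Broyden family whose matrices remain positive definite.*

*Proof.* On the curve $\nu=\nu_{2n-2}^+(\omega)$ we have $\|x\|^2=\|z\|^2+\|s\|^2$. By (4.8), the continuous function $\Gamma$ has the sign of

$$\omega(1-\omega)r_1^2-r_n^2.\tag{4.15}$$

When $\omega^n=3/4$, (4.6) gives $r_n^2=\cos^2\psi\ge5/9$. Since $r_1^2\le1$, expression (4.15) is then negative.

To bound $r_n^2/r_1^2$ for general $\omega$, we use the measure $\eta$ of Lemma 4.1 with $N=2n-2$. Its $2n-2$ distinct atoms are $0$, $\omega$, and $t_j$ and $\omega t_j$ for $1<j<n$. The weights at $0$ and $\omega$ are $(1-\omega)w_1$ and $-\omega w_n$, and the weights at the points $t_j$ are positive. Since $\beta<0$, the rightmost weight is negative, so $t_{n-1}<\omega$. The formula for the weights of a divided difference gives

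$$\frac{(1-\omega)w_1}{\omega w_n}=\prod_{j=2}^{n-1}\frac{(\omega-t_j)(1-t_j)}{t_j^2}.$$

Hence, by (4.7),

$$\frac{r_n^2}{r_1^2}=\frac{w_1}{w_n}\prod_{j=2}^{n-1}\frac{t_j^2}{(1-t_j)^2}=\frac{\omega}{1-\omega}\prod_{j=2}^{n-1}\frac{\omega-t_j}{1-t_j}\le\frac{\omega^{n-1}}{1-\omega}.$$

Thus (4.15) is positive whenever $\omega^{n-2}<(1-\omega)^2$, which holds for small $\omega$ because $n\ge3$.

It follows that $\Gamma$ has a zero on the curve, and that $\omega^{n-2}\ge(1-\omega)^2$ there. If $1-\omega>2\ln n/(n-2)$, then $\omega^{n-2}<n^{-2}<(1-\omega)^2$, which is impossible. Lemma 4.3 now gives a run with $\zeta=0$, so all its line searches are exact.

The last assertion follows from the theorem of Dixon (1972): with exact line searches and the same initial data, these methods generate the same points as BFGS. □

## 5. Comparison of the Methods.

We first apply the two kinds of bounds to the same problem.

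**COROLLARY 5.1.** *Let $n\ge2$, $\sigma_0\le1/4$ and $2/3<\sigma_1<1$. Use any line search that returns a step satisfying (1.4) and takes the unit step whenever that step is acceptable. There are a function (1.6), with $\operatorname{cond}(A)\le32n^2$, and a starting point with the following property. For $B_1=I$ and every $\epsilon\in(0,1)$, the least $K$ such that $\|g_{K+1}\|_*\le\epsilon\|g_1\|_*$ satisfies*

$$K\ge0.96\,(n-1)\ln(1/\epsilon)\qquad\text{if }\tau_k=1,\tag{5.1}$$

$$K\le\left\lceil\ell+6n\sqrt\ell\,\right\rceil,\quad\ell=\frac{2\ln(1/\epsilon)}{1-\sigma_1},\qquad\text{if }\tau_k=\rho_k.\tag{5.2}$$

*For each fixed $\epsilon$, both bounds also hold for the uniformly convex function $f_A(x)+\frac\delta2x^TAx$, provided that $\delta>0$ is sufficiently small.*

*Proof.* Take $\alpha=1$ in Theorem 4.4. Then (5.1) follows from $\omega\ge2^{-1/(n-1)}$ and $2/(3\ln2)>0.96$. The inequality $K^2/(K+C_0)\ge\ell$ holds for $K\ge\ell+\sqrt{C_0\ell}$. Hence (5.2) follows from (3.7) and $C_0\le32n^2$.

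The perturbed function corresponds to $\Phi(t)=t^2+\delta t$, and (3.7) does not depend on $\Phi$. For fixed $\epsilon$, (5.1) depends on finitely many unit steps, which satisfy (1.4) strictly and violate the stopping test strictly. These inequalities persist for small $\delta$ by continuity. □

Thus the ratio of the two iteration counts is at least of order $\min\{n,\sqrt{\ln(1/\epsilon)}\}$ for small $\epsilon$. By Theorem 3.4, the other rules in (3.1) need $O(n^3\ln n+\ln(1/\epsilon))$ iterations on this problem, so they also gain a factor of order $n$ as $\epsilon\to0$.

It is natural to ask whether the other devices in the combined class of Al-Baali and Khalfan (2012) can replace repeated scaling. We consider three of them, each used alone.

- (a) Damping of $y_k$ that is inactive when $0.2\le\rho_k\le10$, as in Powell (1978) and Al-Baali and Khalfan (2012).
- (b) Scaling of the first matrix only, by $\tau_1=\rho_1$ or by $\tau_1=h_1:=y_1^TB_1^{-1}y_1/y_1^Ts_1$.
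- (c) The modification of Zhang, Deng and Chen (1999), in the invariant form of Zhang and Xu (2001). It replaces $y_k$ by $\chi_ky_k$, where
$$\chi_k=1+\frac{6(f_k-f_{k+1})+3(g_k+g_{k+1})^Ts_k}{y_k^Ts_k}.$$

**PROPOSITION 5.2.** *Let $n\ge4$. For the BFGS method with any one of (a), (b) and (c), there are a function (1.6) and a starting point such that, with $B_1=I$, all unit steps satisfy (1.4) for $\sigma_0\le1/4$ and $\sigma_1\ge2/3$, and*

$$f_{k+1}\ge9^{-1/(n-1)}f_k>0\quad\text{for all }k.$$

*Proof.* We use the variables of Section 4. The initial matrix is then reduced to $I$ as before.

(a) On the run with $\alpha=1$, we have $\rho_k=1-\zeta\in[1/3,1)$. Hence damping is never active.

(b) Let $B=H^{-1}$, $s$, $y$, $\rho$ and $h$ refer to the first iteration of that run. We have $y=\omega s+(1-\omega)Bs$ and $B\succ I$, so

$$y^Ts-y^THy=\omega^2s^T(I-H)s+\omega(1-\omega)s^T(B-I)s>0.$$

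Thus $h<1$. For $\tau>0$, start instead from

$$B_1=\frac1\tau\left(B-\frac{Bss^TB}{s^TBs}\right)+\frac{Bss^TB}{s^TBs}.$$

Then $B_1s=Bs$, so the first unit step is unchanged. Moreover $\rho_1=\rho$ and $h_1=\rho+\tau(h-\rho)$. Choose $\tau=\rho$ for the first rule and $\tau=\rho/(1-h+\rho)$ for the second. In each case $\tau_1=\tau$, so the scaled update produces the second matrix of the self-similar run.

(c) On a self-similar run $\chi_k$ has a constant value $\chi$. By (4.12),

$$\chi=1-\frac{3(1-\xi)(1-\omega)}{2(1-\omega\xi)}\in\left[1-\tfrac32(1-\omega),\ 1\right).$$

Consider the connected set $Z$ in the proof of Theorem 4.4, with $\alpha$ given by (4.10). The continuous function $\alpha\max(\chi,1/2)$ exceeds one at $\omega'$ and is less than one at $\omega''$. At a point where it equals one, we have $1<\alpha\le2$. Hence $\omega\ge3^{-1/(n-1)}>2/3$ by (4.11), so $\chi>1/2$ and $\alpha\chi=1$. Started from $\chi B_1$, the modified method generates the matrices $\chi B_k$, and its unit steps are the steps of this run. □

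## 6. Conclusion.

On the power functions that first displayed the benefit of self-scaling, the worst-case number of BFGS iterations per digit grows at least linearly with the dimension. For the self-scaling rules (3.1), the corresponding asymptotic number is bounded in terms of the line search alone. With exact line searches and $n\ge3$, the difference is between linear and superlinear convergence.

The gain occurs in a regime that earlier superlinear analyses exclude. Al-Baali and Khalfan (2012) use the condition $\sum\ln\min(1,\rho_k)>-\infty$, under which their scaling by $\rho_k$ dies out. On (1.6), the curvature $y_k^Ts_k/\|s_k\|^2$ tends to zero along any infinite run of Algorithm 3.1. Hence (3.8) forces $\tau_1\cdots\tau_k\to0$, and this sum diverges. Scaling follows the shrinking Hessian in all directions at once, while a BFGS update with a unit Wolfe step can reduce the determinant only by a bounded factor.

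The results have the following limits. The slow runs are worst-case examples, and we have not shown that they attract an open set of starting points. The upper bounds count iterations rather than function evaluations, and they use the structure $\Phi(F)$. The rule $\tau_k=\min(1,\rho_k)$, applied after the initial scaling, is covered only for quadratic $F$ and for runs in which $\alpha_k<1$ implies $\rho_k\le1$. Removing this last restriction, and treating general convex homogeneous functions, are natural next questions.
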